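\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Kr}{\mathrm{Kr}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Estimation of Stationary Covariance Matrices\\ on All Sparse Graphs from $o(d)$ Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a structured covariance matrix $\Sigma\in\R^{d\times d}$ can be learned by reading the same $o(d)$ entries of every sample. Our main result concerns the standard model of graph signal processing, in which $\Sigma$ is an arbitrary nonnegative function of a graph's Laplacian or adjacency matrix. On \emph{every} large unweighted graph with $O(d)$ edges, an arbitrarily small constant fraction of the nodes and $O(\log d/\epsilon^2)$ samples suffice for spectral norm error $\epsilon\|\Sigma\|_2$. Nothing is assumed about symmetry, eigenvectors, or the power spectrum. For bounded degree graphs, $O(d/\log\log d)$ nodes and $d^{o(1)}/\epsilon^2$ samples suffice, while some such graphs need $\Omega(d/\sqrt{\log d})$ nodes.

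We also characterize the linear covariance models with $O(d)$ parameters that can be learned from $o(d)$ entries and polynomially many samples. The only obstruction is a large submodel in which, as for diagonal matrices, each entry is nearly determined by a few parameters held at its two endpoints. These results answer a question of Maity and Musco for stationary signals on sparse graphs, and their request for a characterization in the case of linear models with $O(d)$ parameters.
\end{abstract}

\section{Introduction}

Learning an unstructured Gaussian covariance $\Sigma\in\R^{d\times d}$ to error $\epsilon\|\Sigma\|_2$ takes $\Theta(d/\epsilon^2)$ samples, and every coordinate has to be observed. When each coordinate requires a physical sensor, the second requirement can be the costlier one. Structure sometimes removes it. A Toeplitz covariance, for instance, can be learned from $O(\sqrt d)$ coordinates placed on a \emph{sparse ruler} \cite{nested,toep}. It is therefore useful to track both the \emph{vector sample complexity} (VSC), which counts samples, and the \emph{entry sample complexity} (ESC), which is the size of the fixed set of coordinates read from each sample.

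\subsection{Graph-Structured Covariance Estimation}

Maity and Musco \cite{MM} carried sparse rulers over to covariances that depend only on shortest path distance in a graph. They close by asking whether low ESC is possible in other graph models, such as those of graph signal processing, and whether one can characterize when ESC $o(d)$ is attainable.

The closest work on the first question is by Chepuri and Leus \cite{CL}. They recover a graph power spectrum by least squares from $s$ nodes, provided that a certain $s^2\times d$ matrix has full column rank. They show that sparse rulers meet this condition on circulant graphs, and give a greedy design for other graphs. Counting equations suggests that $s=O(\sqrt d)$ should be enough in general. However, we know of no earlier bound of even $o(d)$ that holds for all trees or all bounded degree graphs, with any number of samples. For the second question, the closest work is by Romero, L\'opez-Valcarce and Leus \cite{RLL}, who formulate identifiability for linear covariance models and find compression limits for Toeplitz, circulant and banded ones.

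\subsection{Stationary Covariance Matrices}

\begin{definition}[Stationary Covariance Matrix \cite{PV,MSLR}]
Let $L\in\R^{d\times d}$ be a known symmetric matrix, such as a graph Laplacian, with spectral projections $P_\lambda$. Let $\R[L]$ be the space of all matrices $f(L)=\sum_\lambda f(\lambda)P_\lambda$. A covariance matrix is \emph{stationary} if it lies in $\R[L]$.
\end{definition}

These are the covariances of white noise passed through a graph filter, and $f$ is called the power spectrum. When $L$ has distinct eigenvalues they are all the covariances diagonalized by its eigenbasis. They include the Gaussian Markov random fields whose precision matrix is a polynomial in $L$.

Two features make this model harder than the shortest path model. First, the entries of $f(L)$ are in general all different, so no observed pair of nodes can stand in for an unobserved pair. Second, eigenvectors of sparse graphs can be localized, with little or no mass on the sensors. A spectral norm guarantee requires estimating $f(\lambda)$ for all of them.

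\subsection{Our Contributions}

We show that neither feature prevents sublinear ESC.

\begin{theorem}[Main Theorem -- Informal]
Fix $K$ and $p>0$. Let $L$ be the Laplacian or adjacency matrix of any unweighted graph with $d\ge d_0(K,p)$ nodes and at most $Kd$ edges. There is a set of at most $pd$ nodes from which every stationary $\Sigma$ can be estimated to error $\epsilon\|\Sigma\|_2$, with probability $1-\delta$, using $O_{K,p}(\log(d/\delta)/\epsilon^2)$ samples. If the degrees are bounded, $O(d/\log\log d)$ nodes and $d^{o(1)}\log(2/\delta)/\epsilon^2$ samples suffice.
\end{theorem}

This covers all trees and all planar graphs. When the eigenvalues are distinct, the model is the diagonal one in the eigenbasis, so order $\log d/\epsilon^2$ samples are needed even if all entries are read. Thus removing 99\% of the sensors costs only a constant factor in samples, although the constant we obtain is very large.

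The slow decay of the sensor fraction is unavoidable. In particular, the $O(\sqrt d)$ bound suggested by counting equations is false.

\begin{theorem}[Lower Bound -- Informal]
With any number of samples, some connected planar graphs of maximum degree four require ESC $\Omega(d/\sqrt{\log d})$, and some connected dense graphs require ESC $d/4$.
\end{theorem}

For bounded degree graphs with arbitrary real weights, we find the worst case order of the number of nodes that determine $\Sigma$. If $h$ nodes suffice for every eigenspace to be nonzero on one of them, this number is $O(d/\log(2d/h))$, and the bound is attained (Theorems \ref{thm:weighted} and \ref{thm:lower}).

Finally we turn to general models. Diagonal and rank-one matrices are the examples given in \cite{MM} of classes that need ESC $d$. In both, each node holds one parameter, and $\Sigma_{ij}$ depends only on the parameters of $i$ and $j$. For linear models, this is the only obstruction.

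\begin{theorem}[Characterization -- Informal]
A linear covariance model with $O(d)$ parameters admits ESC $o(d)$ with polynomial VSC if and only if it has no submodel of dimension $\Omega(d)$ that is described, up to superpolynomially small error, by $O(1)$ parameters per node.
\end{theorem}

The formal versions are Theorem \ref{thm:main}, Theorem \ref{thm:lower} and Corollary \ref{cor:char}.

\subsection{Our Techniques}

The classical ruler consists of a short dense block and a coarse grid \cite{nested}. We replace the block by balls of radius $t$ around a few centers, and the grid by a set $T$. For a center $a$, the vector $L^le_a$ is supported in the ball when $l\le t$. Since $\Sigma$ commutes with $L$,
\begin{equation}\label{eq:commute}
\langle \Sigma e_a,\,L^le_j\rangle=e_j^T\,\Sigma\,(L^le_a),
\end{equation}
and for $j\in T$ the right side uses only observed covariances. If the vectors $L^le_j$ span enough, we learn the whole column $\Sigma e_a$, and with it $f(\lambda)$ for every eigenvalue visible at $a$.

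The balls can grow exponentially, so $t$ must not depend on $d$. An argument with linear recurrences shows that a suitable $T$ of density $1/k$ reaches its entire Krylov space in $O(k)$ steps. We choose $T$ by a greedy rank rule similar to that of \cite{Ols}. Related questions for generic weights are studied in \cite{DBC}, and computing $(L^lx)_a$ from a neighborhood is familiar from graph signal sampling \cite{agg,EJK}.

Integrality of $L$ is used twice. An eigenvalue that is invisible from the centers must be an algebraic integer of small degree, and there are few of those. Also, L\"uck's determinant argument \cite{Luck} turns statements about rank into dimension-free bounds on most singular values. The remaining directions are repaired by spectral sparsification \cite{dCHS}.

For the characterization we reveal a random principal submatrix and show that what is left of the model is local. This is in the spirit of the pinning lemma of \cite{Mon}, and the proof adapts the leverage score argument of \cite{CLMMPS} to pairs of indices.

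\section{Background and Problem Formulation}

\subsection{Notation and Technical Tools}

For $S\subseteq[d]$, we write $v_S$ for the restriction of a vector, $M_S$ for the principal submatrix, and $\Pi_S$ for the coordinate projection. The spectral and Frobenius norms are $\|M\|_2$ and $\|M\|_F$, and $\|\cdot\|$ is the Euclidean norm. The graph of $L$ joins $i\ne j$ when $L_{ij}\neq0$. We let
\[
\Kr_t(T)=\mathrm{span}\{L^le_a: a\in T,\ 0\le l\le t\},\qquad \Kr_\infty(T)=\bigcup_t\Kr_t(T).
\]

\begin{fact}[{\cite[Theorem 3]{dCHS}}]\label{fact:sparse}
For positive semidefinite $m\times m$ matrices $B_1,\dots,B_d$ of any rank, there are weights $y_i\ge0$, of which $O(m)$ are nonzero, with $\sum_iB_i\preceq\sum_iy_iB_i\preceq2\sum_iB_i$.
\end{fact}

We use this to repair a small number of poorly observed directions.

\begin{lemma}[Completion]\label{lem:complete}
Let $\mathcal E$ be a subspace of $\R^d$ (and $q=1$), or of the symmetric $d\times d$ matrices with the Frobenius norm (and $q=2$). Let $Q$ be a positive semidefinite quadratic form on $\mathcal E$ with $Q(v)\ge\alpha\|v\|^2$ on a subspace of codimension at most $m$, where $0<\alpha\le1\le m\le d$. Then some set $T$ of size $O(m)$ satisfies
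\[
Q(v)+\|v_T\|^2\ge\frac\alpha3\Big(\frac m{4d}\Big)^q\|v\|^2\qquad\text{for all }v\in\mathcal E.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ be spanned by the eigenvectors of $Q$ with eigenvalue below $\alpha$, so that $\dim\mathcal F\le m$. Let $F_1,\dots,F_d$ be any positive semidefinite forms on $\mathcal F$. Split $[d]$ into at most $\lceil m\rceil$ groups of size at most $2d/m$, and apply Fact \ref{fact:sparse} to $F_i\oplus e_{g(i)}e_{g(i)}^T$, where $g(i)$ is the group of $i$. The second summand forces $y_i\le4d/m$. Hence the support $T$ of $y$ has size $O(m)$ and satisfies $\sum_{i\in T}F_i\succeq\frac m{4d}\sum_iF_i$.

For vectors, use $F_i(v)=v_i^2$. For matrices, first select rows using their squared norms, then select columns using their squared norms within those rows, and take the union. In both cases $\|v_T\|\ge\beta\|v\|$ on $\mathcal F$, where $\beta^2=(m/4d)^q$.

Now write $v=v_1+v_2$ with $v_1\in\mathcal F$ and $v_2\perp\mathcal F$. We have $\|v_2\|^2\le Q(v)/\alpha$ and $\beta\|v_1\|\le\|v_T\|+\|v_2\|$. So $\|v\|^2\le3\beta^{-2}(\|v_T\|^2+Q(v)/\alpha)$.
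\end{proof}

\subsection{Covariance Estimation from a Fixed Set of Entries}

A \emph{linear model} is a space $\cC$ of symmetric $d\times d$ matrices that contains $I$. Knowing $\cC$, we choose $S\subseteq[d]$. We then see $x^{(1)}_S,\dots,x^{(n)}_S$, where the $x^{(l)}\sim\mathcal N(0,\Sigma)$ are independent and $\Sigma\in\cC$ is an unknown positive semidefinite matrix. The goal is to return $\tilde\Sigma$ with
\begin{equation}\label{eq:goal}
\|\tilde\Sigma-\Sigma\|_2\le\epsilon\|\Sigma\|_2 .
\end{equation}
Throughout, $d\ge2$, $0<\epsilon\le1/6$ and $0<\delta<1$.

\begin{definition}[Ruler]
The \emph{condition number} of $S$ is $\kappa(S)=\sup_{0\ne M\in\cC}\|M\|_F^2/\|M_S\|_F^2$. The set $S$ is a \emph{ruler} if $\kappa(S)<\infty$. We write $s(L)$ for the least size of a ruler for $\R[L]$.
\end{definition}

For Toeplitz matrices this is the usual notion of a ruler.

\section{Main Results}

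We first construct small rulers, then relate VSC to the condition number, and then bound the condition number. General linear models come last.

\subsection{Sparse Rulers for Stationary Signals}

Algorithm \ref{alg:grid} builds the set that plays the role of the coarse grid.

\begin{algorithm}[h]
\textbf{Input:} Symmetric $L$, a set $T_0\subseteq[d]$, an integer $k\ge1$.\\
Set $T=T_0$.\\
\While{for some $i$, the vectors $e_i,Le_i,\dots,L^{k-1}e_i$ are independent modulo $\Kr_{k-1}(T)$}{add $i$ to $T$.}
\textbf{Output:} $T$.
\caption{Computing the Coarse Grid}\label{alg:grid}
\end{algorithm}

\begin{lemma}\label{lem:krylov}
Suppose that the graph of $L$ has maximum degree at most $\Delta$. The output of Algorithm \ref{alg:grid} satisfies $|T\setminus T_0|\le d/k$ and the following.
\begin{enumerate}
\item[(a)] $\Kr_t(T)=\Kr_\infty(T)$ for $t=(\Delta+2)k$.
\item[(b)] If $L$ is rational, then any eigenvalue with an eigenvector vanishing on $T$ has degree less than $k$ over $\mathbb Q$.
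\end{enumerate}
\end{lemma}

\begin{proof}
Each addition raises $\dim\Kr_{k-1}(T)$ by $k$, which gives the size bound. At termination, every $i$ has a monic polynomial $q_i$ of degree less than $k$ with $q_i(L)e_i\in\Kr_{k-1}(T)$. We take $q_i=1$ for $i\in T$, and we take $q_i$ rational if $L$ is. An eigenvector $u$ with eigenvalue $\lambda$ and $u_T=0$ is orthogonal to $\Kr_{k-1}(T)$. So $q_i(\lambda)u_i=0$ for every $i$, which proves (b).

For (a), let $v\perp\Kr_t(T)$ and put $y_i(l)=(L^lv)_i$. Let $E$ be the shift on sequences, $(Ey)(l)=y(l+1)$. For $l\le t-k$,
\[
(q_i(E)y_i)(l)=\langle L^lq_i(L)e_i,v\rangle=0 .
\]
So there is an infinite sequence $\tilde y_i$ with $q_i(E)\tilde y_i=0$ that agrees with $y_i$ for $0\le l\le(\Delta+1)k$. Consider the defect
\[
z_i(l)=\tilde y_i(l+1)-\sum_jL_{ij}\,\tilde y_j(l).
\]
It vanishes for $l<(\Delta+1)k$. It is also annihilated by the product of the $q_j(E)$ over $i$ and its neighbors, which is a monic polynomial in $E$ of degree less than $(\Delta+1)k$. Hence $z_i$ vanishes identically. It follows that $\tilde y(l)=L^lv$ for all $l$. For $a\in T$ we have $\tilde y_a=0$, so $v\perp\Kr_\infty(T)$.
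\end{proof}

Let $h(L)$ be the least size of a set $T_0$ with $P_\lambda\Pi_{T_0}\ne0$ for every eigenvalue $\lambda$.

\begin{theorem}[Arbitrary Weights]\label{thm:weighted}
If $L$ is real symmetric and its graph has maximum degree at most $\Delta$, where $\Delta\ge1$, then
\[
h(L)\le s(L)\le O_\Delta\!\left(\frac{d}{\log(2d/h(L))}\right).
\]
In particular, for bounded degrees, $s(L)=o(d)$ if and only if $h(L)=o(d)$.
\end{theorem}

\begin{proof}
A ruler $S$ has $(P_\lambda)_S\neq0$ for all $\lambda$, which gives the first inequality. For the second, let $T_0$ attain $h=h(L)$, and take $T$ and $t$ from Lemma \ref{lem:krylov}. Let $S$ consist of $T$ and all nodes within distance $t$ of $T_0$.

Suppose that $M=f(L)$ has $M_S=0$, and let $a\in T_0$. By \eqref{eq:commute}, $Me_a\perp\Kr_t(T)$. But $Me_a\in\Kr_\infty(T)=\Kr_t(T)$, so $Me_a=0$. Thus $f(\lambda)P_\lambda\Pi_{T_0}=0$ for all $\lambda$, and $M=0$.

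So $S$ is a ruler, of size at most $d/k+h(\Delta+1)^{(\Delta+2)k}$. Take the largest $k\ge1$ for which the second term is at most $\sqrt{dh}$. If there is none, then $d/h=O_\Delta(1)$ and $S=[d]$ will do.
\end{proof}

On a path, $h=1$ and the ball has $O(k)$ nodes, so the same construction gives the familiar size $O(\sqrt d)$.

\subsection{Covariance Estimation Algorithm}

Given a ruler $S$, we use the least squares estimator of \cite{CL}:
\begin{equation}\label{eq:ls}
\hat C=\frac1n\sum_{l=1}^nx_S^{(l)}{x_S^{(l)}}^T,\qquad \tilde\Sigma=\arg\min_{M\in\cC}\|M_S-\hat C\|_F .
\end{equation}
Standard arguments relate its VSC to $\kappa=\kappa(S)$.

\begin{lemma}\label{lem:vsc}
\begin{enumerate}
\item[(a)] For any linear model, the estimator \eqref{eq:ls} achieves \eqref{eq:goal} with probability $2/3$ from $O(\kappa\dim\cC/\epsilon^2)$ samples.
\item[(b)] For $\cC=\R[L]$, it does so with probability $1-\delta$ from $O(\kappa\log(d/\delta)/\epsilon^2)$ samples.
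\item[(c)] Any algorithm that reads $S$ and achieves \eqref{eq:goal} with probability $2/3$ needs $\Omega(\kappa/(d\epsilon^2))$ samples. If $S$ is not a ruler, no number of samples suffices.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\hat C\mapsto\tilde\Sigma$ is linear, has norm $\sqrt\kappa$, and sends $\Sigma_S$ to $\Sigma$. So for $\|N\|_F\le1$ we have $\langle N,\tilde\Sigma-\Sigma\rangle=\langle W,\hat C-\Sigma_S\rangle$ for a symmetric $W$ with $\|W\|_F\le\sqrt\kappa$. This is distributed as $\frac1n\sum_{l,j}\nu_j(g_{lj}^2-1)$, where the $g_{lj}$ are independent standard normals and $\nu$ lists the eigenvalues of $\Sigma_S^{1/2}W\Sigma_S^{1/2}$. Here $\|\nu\|\le\sqrt\kappa\|\Sigma\|_2$.

The variance is thus at most $2\kappa\|\Sigma\|_2^2/n$. Summing over an orthonormal basis of $\cC$ and applying Markov's inequality gives (a). By Bernstein's inequality, the absolute value exceeds $\epsilon\|\Sigma\|_2$ with probability at most $2e^{-cn\epsilon^2/\kappa}$. A union bound over $N=uu^T$, for $u$ in an eigenbasis of $L$, gives (b).

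For (c), take $M$ attaining $\kappa$, scaled so that $\|M\|_2=1$. Then $\|M_S\|_F^2\le d/\kappa$. No output satisfies \eqref{eq:goal} for both $I$ and $I+3\epsilon M$. The KL divergence between the two laws of the observations is $O(n\epsilon^2d/\kappa)$, and by Pinsker's inequality it must be $\Omega(1)$.
\end{proof}

\subsection{Sample Complexity Bound}

Let $L$ be a symmetric \emph{integer} matrix with row weights $w_i=\sum_j|L_{ij}|$, and let $K$ be a positive integer. We call $L$ \emph{$K$-sparse} if $\sum_iw_i\le Kd$, and \emph{$K$-bounded} if $\max_iw_i\le K$. The Laplacian and adjacency matrix of a graph with at most $Kd$ edges are $4K$-sparse. Node $i$ has at most $w_i$ neighbors. The nuclear norm is at most the entrywise $\ell_1$ norm, so the eigenvalues of a $K$-sparse matrix satisfy
\begin{equation}\label{eq:nuclear}
\textstyle\sum_{i=1}^d|\lambda_i|\le Kd .
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
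For every $K$ and $p\in(0,1)$ there is a number $C=C(K,p)$ such that every $K$-sparse $L$ with $d\ge C$ has a ruler $S$ with $|S|\le pd$ and $\kappa(S)\le C$. The estimator \eqref{eq:ls} then achieves \eqref{eq:goal} with probability $1-\delta$ from $O(C\log(d/\delta)/\epsilon^2)$ samples.

For $K$-bounded $L$ one can take $C=\exp\exp(c_K/p)$, where $c_K$ depends only on $K$. In particular, for large $d$ there is a ruler with $|S|\le2c_Kd/\log\log d$ and $\kappa(S)\le e^{\sqrt{\log d}}$.
\end{theorem}

We begin with a quantitative form of Lemma \ref{lem:krylov}. Below, $C_0$ and $C_1$ are absolute positive integer constants.

\begin{lemma}\label{lem:stable}
For all $K$ and $k\ge4$ there are an integer $t$, a number $\gamma\in(0,1]$ and a finite set $\Lambda\subset\R$ with the following property. Every $K$-sparse $L$ with $d\ge k$ has a set $T$ of size at most $C_0d/k$ such that
\begin{equation}\label{eq:frame}
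\sum_{l=0}^t\|(L^lv)_T\|^2\ge\gamma\|v\|^2\qquad\text{whenever }P_\lambda v=0\text{ for all }\lambda\in\Lambda .
\end{equation}
For $K$-bounded $L$ one can take $t=(K+2)k$ and $|\Lambda|,\,1/\gamma\le e^{O_K(k^2)}$.
\end{lemma}

\begin{proof}
Put $\Delta=Kk$ in the sparse case and $\Delta=K$ in the bounded case. Let $\Lambda$ be the set of algebraic integers of degree less than $k$ whose conjugates all lie in $[-\Delta,\Delta]$. Their minimal polynomials have integer coefficients of size at most $(2\Delta)^k$, so $|\Lambda|\le e^{O_\Delta(k^2)}$. Put $t=\max\{(\Delta+2)k,|\Lambda|\}$ in the sparse case and $t=(\Delta+2)k$ in the bounded case.

The set $T_0=\{i:w_i>\Delta\}$ has size at most $d/k$, and is empty in the bounded case. Let $L_0$ be $L$ with these rows and columns set to zero, so that $\|L_0\|_2\le\Delta$. Run Algorithm \ref{alg:grid} on $L_0$ and $T_0$ to get $T_1\supseteq T_0$ with $|T_1|\le2d/k$. Define
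\[
W=\sum_{l=0}^tL^l\,\Pi_{T_1}L^l .
\]

\emph{The kernel of $W$.} Suppose that $Wv=0$. For $l\le t$ the vector $L^lv$ vanishes on $T_1\supseteq T_0$, and so $L^lv=L_0^lv$ by induction. By Lemma \ref{lem:krylov}(a), $L_0^lv$ vanishes on $T_1$ for all $l$. Hence so does the component of $v$ in each eigenspace of $L_0$. Eigenvalues of $L_0$ are algebraic integers whose conjugates are again eigenvalues. By Lemma \ref{lem:krylov}(b), every nonzero component therefore has its eigenvalue in $\Lambda$. That is, $g(L_0)v=0$ for $g(x)=\prod_{\lambda\in\Lambda}(x-\lambda)$. Either $L=L_0$ or $\deg g\le t$, so also $g(L)v=0$. Thus the space $\mathcal E$ of vectors considered in \eqref{eq:frame} is orthogonal to $\ker W$.

\emph{The small eigenvalues of $W$.} Put $D=2(1+K)^{2t}$. By \eqref{eq:nuclear} and the AM--GM inequality,
\[
\det(I+W)\le\det\Big(I+\sum_{l=0}^tL^{2l}\Big)\le\prod_{i=1}^d2(1+|\lambda_i|)^{2t}\le D^d .
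\]
The product of the nonzero eigenvalues of $W$ is, up to sign, a coefficient of its integer characteristic polynomial, so it is at least $1$. If $N$ of them are below $D^{-k}$, then $1\le D^{-kN}D^d$, so $N\le d/k$. Therefore $v^TWv\ge D^{-k}\|v\|^2$ on a subspace of $\mathcal E$ of codimension at most $d/k$.

Add to $T_1$ the set given by Lemma \ref{lem:complete} with $m=d/k$. Each of the two terms on the left in that lemma is at most the left side of \eqref{eq:frame}. So \eqref{eq:frame} holds with $\gamma=D^{-k}/(24k)$.
\end{proof}

We apply this lemma twice: at density $1/k$ for the grid, and at a much smaller density $1/k'$ for the centers of the balls. The balls will avoid a small set $H$ of high degree nodes.

\begin{proposition}\label{prop:ruler}
Let $4\le k\le k'\le d$. Let $(t,\gamma,\Lambda,T)$ and $(t',\gamma',\Lambda',T')$ come from Lemma \ref{lem:stable} for $k$ and $k'$, and put $\mu=\frac12\gamma'(1+Kk)^{-2t'}$. Let $H\subseteq[d]$ satisfy $w_i\le b$ for $i\notin H$. Let $B$ be the set of nodes within distance $t$ of $T'\setminus H$ in the graph with $H$ deleted. If
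\begin{equation}\label{eq:hyp}
\max\big\{|B|,\ |\Lambda\cup\Lambda'|,\ (t+1)|H|/\mu\big\}\le d/k,
\end{equation}
then $\R[L]$ has a ruler with $|S|\le C_1d/k$ and $\kappa(S)\le6k^3(1+b)^{2t}/(\gamma\mu)$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the space of vectors $v$ that are supported on $T'$ and have $(L^lv)_H=0$ for $0\le l\le t$. Then $\Tr(\Pi_{T'}-\Pi)\le(t+1)|H|$. For such $v$ and $l$, the vector $L^lv$ is unchanged if the rows and columns of $L$ in $H$ are set to zero. Hence
\begin{equation}\label{eq:ball}
L^l\Pi=\Pi_BL^l\Pi,\qquad\|L^l\Pi\|_2\le b^l\qquad(0\le l\le t).
\end{equation}

Call an eigenvalue $\lambda$ \emph{good} if
\[
\lambda\notin\Lambda\cup\Lambda',\qquad|\lambda|\le Kk,\qquad\Tr P_\lambda\le k,\qquad\Tr(P_\lambda\Pi)\ge\mu .
\]
Each of the first three conditions fails for at most $d/k$ distinct eigenvalues, by \eqref{eq:hyp}, \eqref{eq:nuclear} and $\sum_\lambda\Tr P_\lambda=d$. Suppose that the first two hold, and let $u$ be a unit eigenvector for $\lambda$. Then \eqref{eq:frame} for $T'$ gives $\gamma'\le(1+Kk)^{2t'}\|u_{T'}\|^2$, so $\Tr(P_\lambda\Pi_{T'})\ge2\mu$. If the fourth condition fails, then $\Tr(P_\lambda(\Pi_{T'}-\Pi))>\mu$. These traces are nonnegative and sum to at most $(t+1)|H|$, so this happens at most $d/k$ times. In total, at most $4d/k$ distinct eigenvalues are not good.

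Let $M=f(L)$ with $f$ supported on the good eigenvalues. We apply \eqref{eq:frame} to the columns of $M\Pi$, then commute $L^l$ with $M$ and use \eqref{eq:ball}:
\begin{align*}
\frac\mu k\|M\|_F^2\le\sum_\lambda f(\lambda)^2\,\Tr(P_\lambda\Pi)=\|M\Pi\|_F^2
&\le\frac1\gamma\sum_{l=0}^t\|\Pi_TL^lM\Pi\|_F^2\\
&=\frac1\gamma\sum_{l=0}^t\|\Pi_TM\Pi_BL^l\Pi\|_F^2\le\frac{(1+b)^{2t}}\gamma\|M_{T\cup B}\|_F^2 .
\end{align*}
Such $M$ form a subspace of $\R[L]$ of codimension at most $4d/k$. Apply Lemma \ref{lem:complete} to $Q(M)=\|M_{T\cup B}\|_F^2$ with $m=4d/k$, and let $S$ be the union of the resulting set with $T\cup B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:vsc}(b), we only need to find the ruler. Put $k=\max\{4,\lceil C_1/p\rceil\}$. This fixes $t$, $\gamma$ and $\Lambda$.

\emph{Bounded case.} Take $H=\emptyset$, $b=K$ and $k'=C_0k(K+1)^t=e^{O_K(k)}$. Then $|B|\le(K+1)^t|T'|\le d/k$. The numbers $|\Lambda\cup\Lambda'|$, $1/\gamma$ and $1/\mu$ are at most $e^{O_K(k'^2)}=\exp\exp(O_K(1/p))$. So \eqref{eq:hyp} holds once $d$ exceeds a quantity of this form, and Proposition \ref{prop:ruler} bounds $\kappa(S)$ by another.

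\emph{Sparse case.} Suppose that no $C$ works. Then for each integer $j$ there is a $K$-sparse matrix $L_j$, of some dimension $d\ge j$, with $\kappa(S)>j$ whenever $|S|\le pd$. For $x\in(0,1]$, let $\phi_j(x)$ be the sum of its $\lfloor xd\rfloor$ largest row weights, divided by $d$. These functions are nondecreasing and take values in $[0,K]$. Pass to a subsequence along which $\phi_j(x)\to\phi(x)$ for every rational $x$, and put $\phi_0=\inf_x\phi(x)$.

Starting from $x_t=1/k$, choose rationals $x_t>x_{t-1}>\dots>x_0>0$ with
\[
x_l+\phi(2x_l)-\phi_0<x_{l+1}.
\]
Take $k'=\lceil C_0/x_0\rceil$, which fixes $\mu$ and $\Lambda'$. Then take a positive rational $\rho\le\min\{x_0,\mu/((t+1)k)\}$. None of these choices depends on $j$.

For $L_j$, let $H$ consist of the $\lfloor\rho d\rfloor$ heaviest rows. We may take $b=K/\rho$. A set $X$ disjoint from $H$ with $|X|\le x_ld$ has $|X\cup H|\le2x_ld$, so its total weight is at most $(\phi_j(2x_l)-\phi_j(\rho))d$. Since $\phi(\rho)\ge\phi_0$, for large $j$ the set $X$ together with its neighbors has size at most $x_{l+1}d$. Starting from $|T'\setminus H|\le x_0d$, we obtain $|B|\le d/k$.

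Thus \eqref{eq:hyp} holds for all large $j$ in the subsequence. Proposition \ref{prop:ruler} gives rulers of size at most $pd$ whose condition numbers are bounded independently of $j$. This is a contradiction.
\end{proof}

\subsection{General Linear Models}

We now drop all graph structure.

\begin{definition}[Locality]
Let $\cM$ be a subspace of a linear model $\cC$. A linear map $\Phi$ from $\cM$ to the symmetric matrices is \emph{$k$-local} if there are linear maps $\theta_1,\dots,\theta_d:\cM\to\R^k$ such that each entry $\Phi(M)_{ij}$ is a linear function of $\theta_i(M)$ and $\theta_j(M)$. Define
\[
\eta_k(\cC)=\inf_{\cM,\Phi}\ \sup_{0\ne M\in\cM}\frac{\|M-\Phi(M)\|_F}{\|M\|_F},
\]
where $\dim\cM\ge d/k$ and $\Phi$ is $k$-local. If $\dim\cC<d/k$, put $\eta_k=1$.
\end{definition}

The numbers $\eta_k$ lie in $[0,1]$ and are nonincreasing in $k$. For diagonal matrices, $\eta_1=0$. The next theorem bounds the best condition number from both sides in terms of $\eta_k$, with losses that do not depend on $d$.

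\begin{theorem}\label{thm:char}
Let $\dim\cC\le Kd$ with $K\ge1$, and let $1\le k\le d$.
\begin{enumerate}
\item[(a)] Every $S$ with $|S|<d/k^2$ has $\kappa(S)\ge\eta_k^{-2}$.
\item[(b)] Some $S$ with $|S|=O((K/k)^{1/3}d)$ has $\kappa(S)=O(k^2\eta_k^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take any admissible $\cM$ and $\Phi$. Since $k|S|<\dim\cM$, some nonzero $M\in\cM$ has $\theta_i(M)=0$ for all $i\in S$. Then $\Phi(M)_S=0$, so $\|M_S\|_F\le\|M-\Phi(M)\|_F$.

For (b), put $p=(K/k)^{1/3}$ and $\alpha=\eta_k^2/(100k)$. We may assume that $\eta_k>0$ and $p<1/2$, since otherwise $S=[d]$ will do. In particular $k>8$.

\emph{A random submatrix.} Let $e$ range over the two-element subsets of $[d]$, and write $M_e$ for the corresponding entry. For $A\subseteq[d]$ define
\[
G_A(M)=\alpha\|M\|_F^2+\sum_{e\subseteq A}M_e^2,\qquad\tau_e=\max_{0\ne M\in\cC}\frac{M_e^2}{G_{A\cup e}(M)} .
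\]
The sum $\sum_{e\subseteq A}\tau_e$ is the trace of the form $\sum_{e\subseteq A}M_e^2$ relative to the inner product $G_A$, so it is at most $\dim\cC$. Put each node in $A$ independently with probability $p$. The number $\tau_e$ depends only on $A\setminus e$, so it is independent of the event $e\subseteq A$. Hence $p^2\,\E\sum_e\tau_e\le Kd=kp^3d$. By Markov's inequality we can fix $A$ with
\[
|A|\le3pd,\qquad\textstyle\sum_e\tau_e\le3kpd .
\]
Let $S_0$ consist of $A$ and all $i$ with $\sum_{e\ni i}\tau_e>k/3$. Then $|S_0|\le21pd$.

\emph{Local parameters.} For $i\notin A$, put $R_i(M)=\sum_{a\in A}M_{ia}^2$. Relative to $G_{A\cup\{i\}}=G_A+R_i$, this form has trace $\sum_{a\in A}\tau_{ia}$. So at most $2\sum_{a\in A}\tau_{ia}$ of its eigenvalues exceed $1/2$, and there are at most that many linear functionals whose vanishing implies $R_i(M)\le G_A(M)$.

For $i\notin S_0$, let $\theta_i$ consist of these functionals, the entry $M_{ii}$, and the entries $M_{ij}$ with $j\notin A$ and $\tau_{ij}>1/2$. Their number is at most $1+2\sum_{e\ni i}\tau_e\le k$. For $i\in S_0$ put $\theta_i=0$.

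\emph{Poorly observed matrices are local.} Let $\cM_0\subseteq\cC$ be spanned by the eigenvectors of the form $\|M_{S_0}\|_F^2$ with eigenvalue at most $\alpha$. Take $M\in\cM_0$ with $\|M\|_F=1$. Then $G_A(M)\le2\alpha$. Also $R_i(M)\le2\alpha$ whenever $i\notin A$ and $\theta_i(M)=0$: this follows from the choice of $\theta_i$ if $i\notin S_0$, and from the definition of $\cM_0$ if $i\in S_0$.

Let $e=\{i,j\}$ with $i\notin S_0$, and suppose that $\theta_i(M)=\theta_j(M)=0$. We claim that
\begin{equation}\label{eq:entry}
M_e^2\le12\alpha\tau_e .
\end{equation}
If $j\in A$, then $M_e^2\le\tau_e(G_A+R_i)\le4\alpha\tau_e$. If $j\notin A$ and $\tau_e>1/2$, then $M_e=0$. In the remaining case, $M_e^2\le\tau_e(G_A+R_i+R_j+M_e^2)\le6\alpha\tau_e+M_e^2/2$. This proves \eqref{eq:entry}.

For $e=\{i,j\}\not\subseteq S_0$ and $M\in\cM_0$, let $\psi_e(M)$ be the $e$ entry of the orthogonal projection of $M$ onto $\cM_0\cap\ker\theta_i\cap\ker\theta_j$. By \eqref{eq:entry}, the functional $\psi_e$ has squared norm at most $12\alpha\tau_e$. The difference $M_e-\psi_e(M)$ vanishes on that intersection, so it is a linear function of $\theta_i(M)$ and $\theta_j(M)$.

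Define $\Phi(M)$ to be zero on $S_0\times S_0$, to be $M_{ii}$ at the other diagonal positions, and to be $M_e-\psi_e(M)$ elsewhere. Then $\Phi$ is $k$-local, and on $\cM_0$,
\[
\|M-\Phi(M)\|_F^2\le\alpha\|M\|_F^2+2\sum_{e\not\subseteq S_0}\psi_e(M)^2 .
\]
The last form has trace at most $72\alpha kpd$, so at most $pd$ of its eigenvalues exceed $72\alpha k$. On a subspace of $\cM_0$ of codimension at most $pd$, the right side is therefore at most $0.73\,\eta_k^2\|M\|_F^2$. By the definition of $\eta_k$, that subspace has dimension less than $d/k\le pd$. Hence $\dim\cM_0\le2pd$.

Finally, apply Lemma \ref{lem:complete} to $Q(M)=\|M_{S_0}\|_F^2$ with $m=2pd$. This extends $S_0$ to a set of size $O(pd)$ with condition number $O(1/(\alpha p^2))=O(k^2\eta_k^{-2})$.
\end{proof}

\begin{corollary}[Characterization]\label{cor:char}
Fix $\epsilon$, and let $\cC_d$ be linear models with $\dim\cC_d=O(d)$. They can be estimated with probability $2/3$ using ESC $o(d)$ and VSC $d^{O(1)}$ if and only if there are integers $k(d)\to\infty$ with $\eta_{k(d)}(\cC_d)\ge d^{-O(1)}$.
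\end{corollary}

\begin{proof}
If ESC $s=o(d)$ suffices, take $k=\lfloor\sqrt{d/(2s)}\rfloor$ and combine Theorem \ref{thm:char}(a) with Lemma \ref{lem:vsc}(c). Conversely, by monotonicity we may assume that $k(d)\le d$. Then combine Theorem \ref{thm:char}(b) with Lemma \ref{lem:vsc}(a).
\end{proof}

\section{Lower Bound}

By Lemma \ref{lem:vsc}(c), a lower bound on $s(L)$ bounds the ESC of every algorithm, however many samples it takes. Part (a) below limits the rate in Theorem \ref{thm:main}. Part (b) shows that Theorem \ref{thm:weighted} is tight, and its case $k=1$ shows that Theorem \ref{thm:main} fails for arbitrary real weights. Part (c) shows that it fails for dense graphs.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For infinitely many $d$, the Laplacian of some connected planar graph of maximum degree four has $s(L)=\Omega(d/\sqrt{\log d})$.
\item[(b)] For all $h,k\ge1$ and $d=2k2^kh$, there is a real symmetric $L$, whose graph has maximum degree at most four, with $h(L)=h$ and $s(L)\ge d/(2k)\ge d/(2\log_2(d/h))$.
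\item[(c)] For every even $d$, the Laplacian of some connected graph has $s(L)\ge d/4$.
\end{enumerate}
\end{theorem}

For (a) we need many small graphs with disjoint spectra. The following estimate is in the spirit of the analysis of Bernoulli potentials in \cite{SVW}.

\begin{lemma}\label{lem:bits}
There is an absolute constant $\rho<1$ with the following property. Let $J$ be the $\ell\times\ell$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal entries $2+2b_l$, where the $b_l$ are independent uniform bits. Any given $\lambda\in\R$ is an eigenvalue of $J$ with probability at most $\rho^{\lfloor\ell/2\rfloor}$.
\end{lemma}

\begin{proof}
The ratios $x_l\in\R\cup\{\infty\}$ of consecutive leading minors of $J-\lambda I$ satisfy $x_0=\infty$ and $x_l=2-\lambda+2b_l-1/x_{l-1}$. The number $\lambda$ is an eigenvalue exactly when $x_\ell=0$.

Work in $\ell^2(\R\cup\{\infty\})$ with counting measure. Let $U$, $V$, $Z$ be the unitaries induced by $x\mapsto x+2$, $x\mapsto-1/x$ and $x\mapsto x+2-\lambda$, and put $A=(I+U)/2$. The mass function of $x_\ell$ is $(ZAV)^\ell\delta_\infty$. Since $Z$ and $A$ commute, $(ZAV)^2=Z(AVA)ZV$. So it suffices to show that $\rho=\|AVA\|$ is less than $1$.

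Otherwise there are unit vectors $f_j$ with $\|AVAf_j\|\to1$. Put $g_j=Af_j$, so that $\|g_j\|\to1$. The identity $\|Af\|^2+\frac14\|(I-U)f\|^2=\|f\|^2$ gives $(I-U)f_j\to0$, hence $(I-U)g_j\to0$, and also $(I-U)Vg_j\to0$. The interval $[-1,1]$ has infinitely many disjoint translates by even integers, so the mass of both $g_j$ and $Vg_j$ on it tends to zero. But $x\mapsto-1/x$ maps the complement of $[-1,1]$ into $[-1,1]$. Hence $\|g_j\|\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Take nodes $z_0,\dots,z_N$. Join $z_{g-1}$ to $z_g$ by two parallel paths, each with $\ell$ inner nodes, and call these inner nodes segment $g$. Given a bit string $b$ for the segment, join the $l$th inner nodes of the two paths whenever $b_l=1$. We have $d=N(2\ell+1)+1$. Take $N=\lfloor c^\ell\rfloor$, with a constant $c>1$ so small that $d\rho^{\lfloor\ell/2\rfloor}<1$ for large $\ell$.

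The vectors that are supported on one segment and take opposite values on its two paths form an invariant subspace. The Laplacian acts on it as the matrix $J$ of Lemma \ref{lem:bits}. On the orthogonal complement of all these subspaces, its action does not depend on the bits.

By Lemma \ref{lem:bits} and a union bound, we can choose the strings one at a time so that each $J$ shares no eigenvalue with that complement or with an earlier segment. A tridiagonal $J$ with nonzero off-diagonal entries has $\ell$ distinct eigenvalues. So $\R[L]$ contains an $\ell$-dimensional space of matrices supported on each segment, and a ruler needs at least $\sqrt\ell$ nodes in each. Since $\ell=\Theta(\log d)$, we get $s(L)\ge N\sqrt\ell=\Omega(d/\sqrt{\log d})$.

(b) First let $h=1$. For $c\in\{0,1\}^k$, let $J_c$ be the adjacency matrix of the path on $0,\dots,2k-1$, with its last diagonal entry replaced by $\beta_c$. Choose the $\beta_c$ distinct. The characteristic polynomial of $J_c$ is $\chi_{2k}-\beta_c\chi_{2k-1}$, where $\chi_m$ is that of the path on $m$ nodes. These two polynomials have no common root, so the spectra of the $J_c$ are disjoint. Each spectrum is simple, and no eigenvector vanishes at position $0$.

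Index the direct sum of the $J_c$ by pairs $(l,c)$, and call $l$ the layer. Let $F$ be the orthogonal $2\times2$ Hadamard matrix. Obtain $L$ by changing basis in layer $l$ by $Q_l$, where
\[
Q_l=F^{\otimes(k-l)}\otimes I_2^{\otimes l}\quad(l<k),\qquad Q_l=I\quad(l\ge k).
\]
The blocks $Q_lQ_{l+1}^T$ between layers have at most two nonzero entries in each row and column, so degrees are at most four. No entry of $Q_0$ is zero, so every eigenvector of $L$ is nonzero at every node of layer $0$. Thus $h(L)=1$.

Fix $c$. Some nonzero $f$ supported on the $2k$ eigenvalues of $J_c$ satisfies the $2k-1$ equations $(J_c^af(J_c))_{00}=0$, $0\le a\le2k-2$. Each $e_l$ is obtained by applying a polynomial of degree $l$ in $J_c$ to $e_0$. Hence $f(J_c)_{ll'}=0$ for $l,l'<k$. Every nonzero entry of $f(L)$ then has its row or its column in $\{(l,c):l\ge k\}$. A ruler must meet each of these $2^k$ disjoint sets. For general $h$, take $h$ disjoint copies with all the numbers $\beta_c$ distinct.

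(c) Join $i\ne j$ in $[d]$ when $\max(i,j)$ is even. The Laplacian is a sum, over even $m$, of the Laplacians of the stars with center $m$ and leaves $1,\dots,m-1$. For $j\ge2$, the vector $u_j=e_1+\dots+e_{j-1}-(j-1)e_j$ is an eigenvector of each summand, with eigenvalue $0$, $j$ or $1$ according as $m<j$, $m=j$ or $m>j$. For even $j$ its eigenvalue for $L$ is $(d+j)/2$, so $\dim\R[L]\ge d/2$.

The $u_j$ and the constant vector form an orthogonal eigenbasis. For each vector $u$ in it and for $i<i'$, the product of the $i$th and $i'$th entries of $u$ depends only on $i'$. So for $M\in\R[L]$, the matrix $M_S$ is determined by at most $2|S|$ of its entries. A ruler therefore has $2|S|\ge d/2$.
\end{proof}

\section{Conclusion and Future Work}

Stationary signals on every sparse unweighted graph have well conditioned rulers of sublinear size. For linear models with $O(d)$ parameters, locality is the only obstruction to sublinear ESC. Several questions remain open.

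\begin{enumerate}
\item For unweighted bounded degree graphs, the worst case ESC lies between $d/\sqrt{\log d}$ and $d/\log\log d$, up to constants. We have not closed this gap. Theorem \ref{thm:lower}(b) shows that the loss caused by exponentially growing balls is real for weighted graphs, so an improved upper bound would have to make further use of integrality.
\item The constant in Theorem \ref{thm:main} is doubly exponential in $1/p$ for bounded degrees, and our proof gives no explicit value for general sparse graphs. Its true growth is unknown. Normalized Laplacians of bounded degree graphs are covered by Theorem \ref{thm:weighted}, but we have no VSC bound for them in general.
\item Corollary \ref{cor:char} is restricted to linear models with $O(d)$ parameters. Does a similar statement hold for nonlinear families, such as Gaussian Markov random fields with known variances?
\end{enumerate}

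\begin{thebibliography}{99}\small
\bibitem{CL} S.~P. Chepuri and G.~Leus. Graph sampling for covariance estimation. \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2017. arXiv:1704.07661.
\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{dCHS} M.~K. de~Carli Silva, N.~J.~A. Harvey, and C.~M. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 2016. arXiv:1107.0088.
\bibitem{DBC} P.~Dey, N.~Balachandran, and D.~Chatterjee. Efficient constrained sensor placement for observability of linear systems. arXiv:1711.08264.
\bibitem{toep} Y.~C. Eldar, J.~Li, C.~Musco, and C.~Musco. Sample efficient Toeplitz covariance estimation. \emph{SODA}, 2020. arXiv:1905.05643.
\bibitem{EJK} T.~Emmrich, M.~Juhnke-Kubitzke, and S.~Kunis. Two subspace methods for frequency sparse graph signals. arXiv:2310.11292.
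\bibitem{Luck} W.~L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.}, 1994.
\bibitem{MM} R.~K. Maity and C.~Musco. Estimation of shortest path covariance matrices. arXiv:2011.09986, 2020.
\bibitem{agg} A.~G. Marques, S.~Segarra, G.~Leus, and A.~Ribeiro. Sampling of graph signals with successive local aggregations. \emph{IEEE Trans. Signal Process.}, 2016.
\bibitem{MSLR} A.~G. Marques, S.~Segarra, G.~Leus, and A.~Ribeiro. Stationary graph processes and spectral estimation. \emph{IEEE Trans. Signal Process.}, 2017.
\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{Ols} A.~Olshevsky. Minimal controllability problems. \emph{IEEE Trans. Control Netw. Syst.}, 2014. arXiv:1304.3071.
\bibitem{nested} P.~Pal and P.~P. Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. \emph{IEEE Trans. Signal Process.}, 2010.
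\bibitem{PV} N.~Perraudin and P.~Vandergheynst. Stationary signal processing on graphs. \emph{IEEE Trans. Signal Process.}, 2017.
\bibitem{RLL} D.~Romero, R.~L\'opez-Valcarce, and G.~Leus. Compression limits for random vectors with linearly parameterized second-order statistics. \emph{IEEE Trans. Inf. Theory}, 2015. arXiv:1311.0737.
\bibitem{SVW} C.~Shubin, R.~Vakilian, and T.~Wolff. Some harmonic analysis questions suggested by Anderson--Bernoulli models. \emph{Geom. Funct. Anal.}, 1998.
\end{thebibliography}

\end{document}
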